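# The cost of outlying Hessian eigenvalues in large scale convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Limited memory preconditioners for Truncated Newton methods rest on a fact about linear systems. If the eigenvalues of a positive definite matrix lie in $[\mu,\kappa\mu]$, apart from $r$ larger ones, then the Conjugate Gradient method needs about $r+\sqrt\kappa$ iterations. We determine what becomes of this bound for nonlinear problems. We consider $C^2$ functions on $\mathbb R^n$ whose Hessian has, at each point, all its eigenvalues in $[\mu,L]$ and at most $r$ of them above $\kappa\mu$. The eigenvectors may move arbitrarily, and no modulus of continuity of the Hessian is assumed. We first give a deterministic scheme which, knowing these parameters, reduces the optimality gap by a factor $\varepsilon$ with $O\big((r+1)\sqrt\kappa\,\ln^2(2+L/(\kappa\mu))\ln(1/\varepsilon)\big)$ function and gradient evaluations, in any dimension. Only evaluations are counted. Then we prove that, if $r\ge2$, $\kappa\ge4000$ and both $n$ and $L/\mu$ are at least $(r\sqrt\kappa)^{10}$, every randomized method needs $\Omega(r\sqrt{\kappa/\ln\kappa})$ evaluations in the worst case to halve the gap, even if it receives full Hessians. In this range the complexity is therefore the product $r\sqrt\kappa$, up to logarithmic factors, and no strategy for reusing preconditioners can recover the sum.

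**Keywords** Preconditioners · Large scale convex optimization · Outlying eigenvalues · Oracle complexity · Truncated Newton methods

## 1 Introduction

We study the number of evaluations needed to solve

$$\min_{x\in\mathbb R^n} f(x),$$

where $n$ is large, $f$ is strongly convex, and most of the ill-conditioning of $\nabla^2f(x)$ is due to a few large eigenvalues.

Limited memory preconditioners are designed for this situation. Fasano and Roma [11] obtain a low rank modification of the identity as a by-product of a few Krylov iterations, and use it to move some eigenvalues of Newton's equation to a chosen value. Related proposals are in [10, 12, 21]. In the Truncated Newton experiments of [11] the preconditioner is rebuilt at each outer iteration, while the conclusions of that paper suggest keeping it along a sequence of slowly varying systems.

The spectral analysis of such preconditioners concerns one matrix at a time, and for one matrix the picture is clear. Suppose that the spectrum lies in $[\mu,\kappa\mu]$, apart from $r$ larger eigenvalues. Then the Conjugate Gradient (CG) method reaches relative accuracy $\varepsilon$ in

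$$r+O\big(\sqrt\kappa\,\ln(1/\varepsilon)\big) \tag{1.1}$$

iterations [2]. Additive lower bounds of the same form are known for general linear systems [6] (see also [1, Sect. 2.4]).

In optimization the relevant quantity is the cost of the whole minimization, during which the outlying eigenvectors move. This raises two questions. Can $r$ outliers still be neutralized, at a cost essentially independent of their size and of $n$? If so, is the price paid once, as in (1.1), or repeatedly?

To our knowledge both questions were open. With $L$ denoting the size of the outliers, the general bounds are of order $\sqrt{L/\mu}$ for accelerated gradient methods [23] and of order $n$ for the method of centres of gravity [18, 22], up to logarithmic factors. Finer results use further assumptions:

- The spectrum-dependent bounds of [19] and the lazy Hessian updates of [9] rely, for nonquadratic functions, on a Lipschitz constant of the Hessian.
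- The method of [17] requires $f$ to split over fixed orthogonal subspaces.
- The method of [26] combines cutting planes with acceleration, as we do, for problems with few constraints. It needs separate access to the constraint functions.

We answer both questions under a pointwise assumption on the eigenvalues alone. Theorem 4.3 shows that $(r+1)\sqrt\kappa$ gradient evaluations suffice, up to logarithmic factors. Theorem 4.4 shows that this is optimal up to logarithmic factors, even among randomized second order methods, when $r\ge2$, $\kappa\ge4000$ and both $n$ and $L/\mu$ are polynomially large in $r\sqrt\kappa$. The scheme that attains the bound discards its inner information at every outer iteration, as the implementation in [11] does.

Our results concern evaluation complexity. The inner iterations of our scheme compute centroids of log-concave measures on small subspaces. They are not Lanczos steps, and we do not propose them as a practical solver.

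Section 2 defines the problem class and the methods considered. Section 3 relates the class to preconditioning and describes our scheme. Section 4 contains the two complexity bounds, Sect. 5 derives some consequences, and Sect. 6 concludes. The proof of the lower bound is in the Appendix.

Throughout, $\lambda_1[A]\ge\lambda_2[A]\ge\cdots$ are the eigenvalues of the symmetric matrix $A$, and $tr[A]$ and $rk[A]$ are its trace and rank. The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $f^*$ is the minimum value of $f$. We write $\gamma_\tau$ for the Gaussian measure with mean zero and covariance $\tau I$, on $\mathbb R^n$ or on a subspace.

## 2 Preliminaries

Let $r\ge0$ be an integer and let $0<\mu\le\Lambda\le L$. We denote by $\mathcal F_n(r,\mu,\Lambda,L)$ the set of functions $f\in C^2(\mathbb R^n)$ such that, for every $x\in\mathbb R^n$,

- all the eigenvalues of $\nabla^2f(x)$ lie in $[\mu,L]$;
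- at most $r$ of them, counted with multiplicity, exceed $\Lambda$.

We set $\kappa=\Lambda/\mu$.

An oracle is *local* if it gives the same answer at $x$ for any two functions which coincide near $x$. For example, it may return $f(x)$, $\nabla f(x)$ and the whole matrix $\nabla^2f(x)$. A *method with $T$ evaluations* calls the oracle at points $x_1,\dots,x_T$ and outputs $x_{T+1}$. Each of these points is an arbitrary measurable function of the previous answers and of a random seed. Our lower bound allows any local oracle, while our upper bound uses only $f(x)$ and $\nabla f(x)$.

We need the following known form of Grünbaum's inequality [13], whose short proof we include.

**Lemma 2.1** *Let $X$ have a log-concave density on $\mathbb R^n$, let $\varphi$ be concave, and suppose that $Y=\varphi(X)$ is integrable. Then $\Pr(Y\ge \mathbb EY)\ge1/e$.*

*Proof* The set $\{(x,t):\varphi(x)\ge t\}$ is convex, and marginals of log-concave functions are log-concave [24]. Hence $G(t)=\Pr(Y\ge t)$ is log-concave. For any random variable we have $\Pr(G(Y)\le u)\le u$ for $u\in[0,1]$, so that $\mathbb E\ln G(Y)\ge\int_0^1\ln u\,du=-1$. Jensen's inequality gives $\ln G(\mathbb EY)\ge-1$. □

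## 3 Motivations for our scheme

Given a positive definite matrix $A$ and a matrix $R$ with orthonormal columns, consider

$$M=I-RR^T+\frac1{\delta^2}R\,(R^TAR)^{-1}R^T. \tag{3.1}$$

When the columns of $R$ are Lanczos vectors, this is the preconditioner $M_h^\sharp(0,\delta)$ of [11]. The following standard observation shows that our class consists of the problems on which a rank $r$ preconditioner can succeed at each point separately.

**Proposition 3.1** *Let $A\succeq\mu I$. Then at most $r$ eigenvalues of $A$ exceed $\Lambda$ if and only if there is a symmetric $M\succ0$, with $rk[M-I]\le r$, such that the spectrum of $MA$ lies in $[\mu,\Lambda]$.*

*Proof* If at most $r$ eigenvalues exceed $\Lambda$, use (3.1) with their eigenvectors as the columns of $R$, and with $1/\delta^2=\Lambda$. Conversely, if such an $M$ exists then $A\preceq\Lambda M^{-1}$. Thus $v^TAv\le\Lambda\|v\|^2$ on the kernel of $M-I$, whose codimension is at most $r$. □

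A typical example is a smoothed exact penalty function $f=f_0+\sum_{i=1}^r\pi(c_i)$. Here $f_0$ is strongly convex, the constraints $c_i$ are convex, and all have bounded Hessians. The function $\pi$ is convex and nondecreasing, with moderate slope and very large curvature near zero. The large part of $\nabla^2f$ is $\sum_i\pi''(c_i)\nabla c_i\nabla c_i^T$, which has rank at most $r$ and a range that changes with $x$.

In our class the Hessian at one point may say almost nothing about the Hessian nearby. We therefore build the inner model from tangent planes, which remain valid everywhere. Set

$$\sigma=100\Lambda,\qquad Q=1+\frac L\sigma,\qquad s=20+\lceil9r\ln Q\rceil,\qquad \nu=\lceil3\log_2(1+Q)\rceil. \tag{3.2}$$

The scheme is given in Table 1.

**Table 1** The inner–outer scheme

> Given $x_0\in\mathbb R^n$ and an integer $K\ge1$, set $v_0=x_0$.
>
> OUTER ITERATIONS. For $k=0,\dots,K-1$:
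>
> 1. Set $y_k=(kx_k+2v_k)/(k+2)$. If $\nabla f(y_k)=0$, return $y_k$.
> 2. Set $F(x)=f(x)/\sigma+\frac12\|x-y_k\|^2$, $\ z=y_k$, $\ \Delta=\frac12\|\nabla F(y_k)\|^2$.
> 3. Repeat $\nu$ times: replace $z$ by SWEEP$(F,z,\Delta)$, then $\Delta$ by $\Delta/2$.
> 4. Set $x_{k+1}=z$ and $v_{k+1}=v_k-\frac{k+1}{2\sigma}\nabla f(x_{k+1})$.
>
> Return $x_K$.
>
> INNER ITERATIONS. Procedure SWEEP$(F,z,\Delta)$:
>
> 1. Set $\phi(d)=F(z+d)-\frac12\|d\|^2$, $\ \tau=\Delta/s$, $\ \psi_0\equiv F(z)-3\Delta$.
> 2. For $i=0,\dots,8s-1$:
>    - let $d_i$ be the mean of the probability measure $\rho_i$ proportional to $e^{-\psi_i/\tau}\gamma_\tau$;
>    - set $\ell_i(d)=\phi(d_i)+\nabla\phi(d_i)^T(d-d_i)$ and $\psi_{i+1}=\max\{\psi_i,\ell_i\}$.
> 3. Return a point $z+d_i$ with the smallest value of $F$.

The outer iterations are the accelerated proximal point method of [14], with a relative error condition as in [20]. The inner iterations combine Kelley's piecewise linear model [16] with the centre of gravity rule [18]. Three features matter for what follows.

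- The function $\psi_i$ depends only on the projection of $d$ onto the span of $\nabla\phi(d_0),\dots,\nabla\phi(d_{i-1})$. Thus $d_i$ lies in that span, and is obtained from an integral in at most $i$ variables, with no evaluation of $f$.
- The covariance of $\rho_i$, divided by $\tau$, differs from the identity by a matrix of rank at most $i$, as in (3.1).- A sweep stores $O(1+r\ln Q)$ vectors. Only $x_k$ and $v_k$ pass from one outer iteration to the next.

## 4 Complexity bounds

A cutting plane method normally pays for every dimension that it explores. Here each inner iteration may add one dimension, so we need a dimension to cost less than a cut gains. The next lemma provides this. It turns a pointwise bound on the Hessian into an integral bound, with no control on the eigenvectors. The change of variables is of the kind used in transport proofs of Gaussian inequalities [5].

**Lemma 4.1** *Let $h\in C^2(\mathbb R^k)$ be convex, with $h(0)=0$ and $\det(I+\nabla^2h(\xi))\le e^b$ for all $\xi$. Then, for every $\tau>0$,*

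$$\int e^{-h/\tau}\,d\gamma_\tau\ \ge\ e^{-b}.$$

*Proof* The map $\Theta(\xi)=\xi+\nabla h(\xi)$ is the gradient of a strongly convex $C^2$ function, so it is a diffeomorphism of $\mathbb R^k$. By convexity $\xi^T\nabla h(\xi)\ge h(\xi)$, whence $\|\Theta(\xi)\|^2\ge\|\xi\|^2+2h(\xi)$. Therefore

$$1=(2\pi\tau)^{-k/2}\int e^{-\|\Theta(\xi)\|^2/(2\tau)}\det\big(I+\nabla^2h(\xi)\big)\,d\xi\ \le\ e^b\int e^{-h/\tau}\,d\gamma_\tau. \qquad\square$$

**Proposition 4.2** *Let $F\in C^2(\mathbb R^n)$. Suppose that at every point the eigenvalues of $\nabla^2F$ lie in $[1,Q]$, and that at most $r$ of them exceed $1.01$. Let $s$ be as in (3.2), let $\Delta>0$, and let $F(z)-F^*\le\Delta$. Then* SWEEP$(F,z,\Delta)$ *returns a point $z^+$ with $F(z^+)-F^*\le\Delta/2$.*

*Proof* We may assume $z=0$. Let $d^*$ be the minimizer of $F$. By strong convexity $\|d^*\|^2\le2\Delta$. Define

$$Z_i=\int e^{-\psi_i/\tau}\,d\gamma_\tau,\qquad \Phi_i=-\tau\ln Z_i,\qquad i=0,\dots,8s.$$

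We first prove that

$$\Phi_i\le F^*+\Delta/4,\qquad i=0,\dots,8s. \tag{4.1}$$

Let $E$ be the span of $d^*$ and $\nabla\phi(d_0),\dots,\nabla\phi(d_{8s-1})$, so that $k=\dim E\le8s+1$. Each $\psi_i$ depends only on the projection onto $E$, so $Z_i$ can be computed on $E$. For $\xi\in E$ set

$$h(\xi)=F(d^*+\xi)-F^*-\tfrac12\|\xi\|^2 .$$

This function is convex and nonnegative, with $h(0)=0$. By Cauchy interlacing, the eigenvalues of $I+\nabla^2h$ on $E$ lie in $[1,Q]$, and at most $r$ of them exceed $1.01$. Hence

$$\ln\det(I+\nabla^2h)\le r\ln Q+\frac{k}{100}\le\frac{s-20}9+\frac{8s+1}{100}\le\frac s5. \tag{4.2}$$

Write $d=d^*+\xi$. Since $\phi$ is convex, every tangent plane satisfies

$$\ell_j(d)+\tfrac12\|d\|^2\le F(d)=F^*+h(\xi)+\tfrac12\|\xi\|^2.$$

For the constant $\psi_0$ we have

$$\psi_0+\tfrac12\|d\|^2=F(0)-3\Delta+\tfrac12\|d^*\|^2+\xi^Td^*+\tfrac12\|\xi\|^2\le F^*-\Delta+\xi^Td^*+\tfrac12\|\xi\|^2 .$$

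It follows that $\psi_i(d)+\frac12\|d\|^2\le F^*+h(\xi)+\frac12\|\xi\|^2$ whenever $\xi^Td^*\le\Delta$.

Under $\gamma_\tau$ the variable $\xi^Td^*$ is a centred Gaussian with variance at most $2\tau\Delta$. It exceeds $\Delta$ with probability at most $e^{-\Delta/(4\tau)}=e^{-s/4}$. Using $h\ge0$, Lemma 4.1, (4.2) and $s\ge20$, we obtain

$$e^{F^*/\tau}Z_i\ \ge\ \int_Ee^{-h/\tau}\,d\gamma_\tau-e^{-s/4}\ \ge\ e^{-s/5}-e^{-s/4}\ \ge\ e^{-s/4},$$

which is (4.1).

Now let $\mathbb E_i$ denote expectation over $d\sim\rho_i$. By Jensen's inequality,

$$e^{\|d_i\|^2/(2\tau)}=\int e^{d_i^Td/\tau}\,d\gamma_\tau=Z_i\,\mathbb E_i\,e^{(\psi_i(d)+d_i^Td)/\tau}\ge Z_i\,e^{(\mathbb E_i\psi_i+\|d_i\|^2)/\tau}.$$

Thus $\mathbb E_i\psi_i+\frac12\|d_i\|^2\le\Phi_i$. Since $\ell_i$ is affine, $\mathbb E_i\ell_i=F(d_i)-\frac12\|d_i\|^2$, and so

$$\mathbb E_i(\ell_i-\psi_i)\ge F(d_i)-\Phi_i. \tag{4.3}$$

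Suppose by contradiction that $F(d_i)>F^*+\Delta/2$ for all $i<8s$. By (4.1) and (4.3), $\mathbb E_i(\ell_i-\psi_i)>\Delta/4\ge5\tau$. The function $\ell_i-\psi_i$ is concave and $\rho_i$ is log-concave. By Lemma 2.1, $\ell_i-\psi_i\ge5\tau$ with $\rho_i$-probability at least $1/e$. Therefore

$$\frac{Z_{i+1}}{Z_i}=\mathbb E_i\,e^{-(\ell_i-\psi_i)_+/\tau}\le1-\frac{1-e^{-5}}e<e^{-0.45}.$$

Since $\Phi_0=\psi_0\ge F^*-3\Delta$, this gives $\Phi_{8s}\ge F^*-3\Delta+3.6\,s\tau=F^*+0.6\Delta$, which contradicts (4.1). □

We can now bound the total cost.

**Theorem 4.3** *Let $f\in\mathcal F_n(r,\mu,\Lambda,L)$, $x_0\in\mathbb R^n$ and $0<\varepsilon\le1/2$. Run the scheme in Table 1 with $K=\lceil\sqrt{800\kappa}\,\rceil$, and restart it from its output, for a total of $\lceil\log_2(1/\varepsilon)\rceil$ runs. Then the final point $x$ satisfies $f(x)-f^*\le\varepsilon\,(f(x_0)-f^*)$. The number of function and gradient evaluations is at most*

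$$C\,(r+1)\,\sqrt\kappa\ \ln^2\!\Big(2+\frac L\Lambda\Big)\,\ln\frac1\varepsilon, \tag{4.4}$$

*where $C$ is an absolute constant.*

*Proof* Consider outer iteration $k$, with $\nabla f(y_k)\ne0$. The function $F$ satisfies the hypotheses of Proposition 4.2, and $F(y_k)-F^*\le\frac12\|\nabla F(y_k)\|^2$ by strong convexity. After $\nu$ sweeps,

$$\|\nabla F(x_{k+1})\|^2\le2Q\,\big(F(x_{k+1})-F^*\big)\le Q\,2^{-\nu}\|\nabla F(y_k)\|^2\le\frac{\|\nabla F(y_k)\|^2}{(1+Q)^2}.$$

We also have $\|\nabla F(y_k)\|\le\|\nabla F(x_{k+1})\|+Q\|x_{k+1}-y_k\|$. The two inequalities give $\|\nabla F(x_{k+1})\|\le\|x_{k+1}-y_k\|$. Setting $g=\nabla f(x_{k+1})$ and squaring, we obtain

$$g^T(y_k-x_{k+1})\ge\frac{\|g\|^2}{2\sigma}. \tag{4.5}$$

The remaining argument is the standard one for acceleration. Let $x^*$ minimize $f$, and set

$$A_k=\frac{k(k+1)}{4\sigma},\qquad a=A_{k+1}-A_k=\frac{k+1}{2\sigma},\qquad V_k=A_k\big(f(x_k)-f^*\big)+\tfrac12\|v_k-x^*\|^2 .$$

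Then $A_{k+1}y_k=A_kx_k+av_k$ and $a^2\le A_{k+1}/\sigma$. By convexity and (4.5),

$$
\begin{aligned}
V_{k+1}-V_k&\le A_k\,g^T(x_{k+1}-x_k)+a\,g^T(x_{k+1}-x^*)-a\,g^T(v_k-x^*)+\tfrac12a^2\|g\|^2\\
&=A_{k+1}\,g^T(x_{k+1}-y_k)+\tfrac12a^2\|g\|^2\ \le\ 0 .
\end{aligned}
$$

Hence

$$f(x_K)-f^*\le\frac{200\,\Lambda\,\|x_0-x^*\|^2}{K^2}. \tag{4.6}$$

Since $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$, each run halves the gap. An outer iteration uses at most $8s\nu+2$ evaluations, and (4.4) follows from (3.2). □

Comparing (4.4) with (1.1), one may suspect that the product is due to the information lost after each outer iteration. The next theorem shows that it is a property of the problem class.

**Theorem 4.4** *Let $r\ge2$, $\kappa\ge4000$ and $\min\{n,L/\mu\}\ge(r\sqrt\kappa)^{10}$. Fix $x_0\in\mathbb R^n$, a local oracle, and a possibly randomized method with*

$$T\le\frac{r}{120}\sqrt{\frac\kappa{\ln\kappa}}$$

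*evaluations. Then there is a function $f\in\mathcal F_n(r,\mu,\Lambda,L)$ on which, with probability at least $3/4$, the output satisfies*

$$f(x_{T+1})-f^*>\tfrac12\big(f(x_0)-f^*\big).$$

*Proof* See the Appendix. □

The hard function is a sharp maximum of about $r/2$ smooth maxima, each taken over a chain of about $\sqrt{\kappa/\ln\kappa}$ hidden directions. The sharp maximum accounts for half of the outliers. The Hessians of the chains have bounded trace, so together they account for the other half.

This construction alone is not enough, because at a point where all the chains tie, one evaluation would advance all of them. We therefore add small random convex terms, which make the value of a chain unpredictable whenever it advances. A method must then spend a separate evaluation on each link of each chain.

## 5 Some additional features

We first restate Theorem 4.4 for the methods that motivated this work.

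**Corollary 5.1** *Let the parameters be as in Theorem 4.4. Consider any Truncated Newton method, whose preconditioners may be built and updated in any way from the derivative information collected so far. If it halves the gap with probability greater than $1/4$ on every $f\in\mathcal F_n(r,\mu,\Lambda,L)$, then in the worst case it evaluates $f$ or its derivatives at more than $\frac r{120}\sqrt{\kappa/\ln\kappa}$ distinct points.*

*Proof* All the function, gradient and Hessian–vector evaluations made at one point can be answered by a single call to a local oracle. □

For instance, let $r$ be of order $\sqrt\kappa$. By (1.1), each Newton equation is solved to fixed accuracy with $O(\sqrt\kappa)$ products. By Proposition 3.1, each has a rank $r$ preconditioner giving condition number at most $\kappa$. Yet the minimization needs $\Omega(\kappa/\sqrt{\ln\kappa})$ evaluations. An additive bound for the reuse of preconditioners must therefore rest on some further assumption, such as the slow variation mentioned in [11].

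Theorem 4.3 also applies when there is no gap between the outliers and the rest of the spectrum.

**Corollary 5.2** *Let $f\in C^2(\mathbb R^n)$, $B\ge\mu>0$, $\alpha>0$ and $0<\varepsilon\le1/2$. Suppose that $\mu\le\lambda_j[\nabla^2f(x)]\le\mu+Bj^{-\alpha}$ for all $x$ and $j$. Then the gap can be reduced by the factor $\varepsilon$ with*

$$O\Big((B/\mu)^{1/\alpha}\,\ln^2(2+B/\mu)\,\ln(1/\varepsilon)\Big)$$

*function and gradient evaluations. If $j^{-\alpha}$ is replaced by $2^{-j}$, then $O\big(\ln^3(2+B/\mu)\ln(1/\varepsilon)\big)$ evaluations suffice.*

*Proof* Apply Theorem 4.3 with $\Lambda=2\mu$ and $L=\mu+B$. Take $r=\lfloor(B/\mu)^{1/\alpha}\rfloor$ in the first case, and $r=\lfloor\log_2(B/\mu)\rfloor$ in the second. □

For $\alpha>2$ this improves the exponent $1/2$ of accelerated gradient methods, in any dimension and with no bound on third derivatives.

*Remark 5.1* The derivation of (4.6) does not use $\mu>0$. For a convex $f$ with the same upper bounds on the eigenvalues, and with a minimizer within distance $D$ of $x_0$, absolute accuracy $\varepsilon$ is reached with $O\big((r+1)(1+\sqrt{\Lambda D^2/\varepsilon})\ln^2(2+L/\Lambda)\big)$ evaluations.

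*Remark 5.2* Theorem 4.4 needs some lower bounds on $n$ and $L/\mu$. By the results in [18, 23], its conclusion requires $n\gtrsim r\sqrt\kappa$ and $L/\mu\gtrsim r^2\kappa$, up to logarithmic factors. We have not tried to optimize the exponent $10$.

## 6 Conclusions

We have found the nonlinear counterpart of the outlier bound for the CG method. A function with $r$ outlying Hessian eigenvalues can be minimized with about $(r+1)\sqrt\kappa$ gradient evaluations, whatever the motion of the eigenvectors, and with only logarithmic dependence on the size of the outliers. In the parameter range of Theorem 4.4, no method based on local information improves on this by more than logarithmic factors.

Several questions remain. We do not know the exact logarithmic factors, nor the complexity when the outliers are only moderately large. The Hessian of our hard function varies rapidly, and it would be useful to know how much regularity restores the sum $r+\sqrt\kappa$. Finally, a practical method would need to replace the centroids in Table 1 with an explicit low rank update.

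## Appendix

We first construct a smooth maximum whose Hessian has small trace.

**Lemma A.1** *For every integer $k\ge2$ and every $w>0$ there is a convex function $S_{k,w}\in C^2(\mathbb R^k)$ such that, for all $\zeta\in\mathbb R^k$:*

(a) $|S_{k,w}(\zeta)-\max_i\zeta_i|\le w$;

(b) *the entries of $\nabla S_{k,w}(\zeta)$ are nonnegative and sum to one;*

(c) $rk[\nabla^2S_{k,w}(\zeta)]\le k-1$ *and* $tr[\nabla^2S_{k,w}(\zeta)]\le e\,(2+\ln k)/w$;

(d) *if $\zeta_i<\max_j\zeta_j-w$, then $S_{k,w}(\zeta)$ is unchanged when $\zeta_i$ is decreased.*

*Proof* Let $q=2+\ln k$. Let $u=u(\zeta)$ be the unique solution of $\sum_i\pi_i=1$, where $\pi_i=((\zeta_i-u)/w)_+^q$. Then $\max_i\zeta_i-w\le u<\max_i\zeta_i$, and $u$ is $C^1$ by the implicit function theorem. Set

$$S_{k,w}(\zeta)=u+\frac w{q+1}\sum_{i=1}^k\Big(\frac{\zeta_i-u}w\Big)_+^{q+1}.$$

The sum lies in $[0,1]$, which gives (a). An entry below $u$ affects neither $u$ nor the sum, which gives (d). Differentiation yields $\nabla S_{k,w}=(\pi_1,\dots,\pi_k)^T$, which gives (b), and

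$$\nabla^2S_{k,w}=D-\frac{D\mathbf 1\mathbf 1^TD}{\mathbf 1^TD\mathbf 1},\qquad D=\frac qw\,\mathrm{diag}\big(\pi_i^{1-1/q}\big),$$

where $\mathbf 1$ is the vector of ones. This matrix is positive semidefinite and annihilates $\mathbf 1$. By Hölder's inequality $tr[D]\le qk^{1/q}/w\le eq/w$, which gives (c). □

*Proof of Theorem 4.4* Translating $x$ and scaling $f$, we may take $x_0=0$ and choose the value of $\mu$. We construct a random function in the class. We then show that, for each fixed seed, the method fails on it with probability at least $3/4$. The theorem follows by Fubini's theorem.

**Parameters.** Let $p=\lfloor r/2\rfloor$, and let $m$ be the largest integer such that

$$300\,m^2(2+\ln m)\le\kappa. \tag{A.1}$$

Since $\kappa\ge4000$, we have $2\le m\le\sqrt\kappa/28$. Thus $2+\ln(m+1)\le\frac12\ln\kappa$, and the maximality of $m$ gives $m+1>\sqrt{\kappa/(150\ln\kappa)}$. From $p\ge r/3$ and $m-1\ge(m+1)/3$ we obtain

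$$T<p\,(m-1). \tag{A.2}$$

Set

$$N=pm,\quad R=48mN,\quad \mu=\frac1{2R},\quad \beta=\frac1{2N^3},\quad w=\frac1{64N^7},\quad n_0=288N^2R^2 .$$

By (A.2), $T+1\le N$. Since $N\le r\sqrt\kappa/56$, both $n$ and $L/\mu$ exceed $10^6N^{10}$. In particular $n\ge Nn_0$.

**The function.** Choose $N$ mutually orthogonal subspaces of dimension $n_0$, indexed by the pairs $(a,j)$ with $1\le a\le p$ and $1\le j\le m$. Let $u_{a,j}$ be uniform on the unit sphere of the subspace $(a,j)$. Let $\xi_{a,j,l}$, $1\le l\le N$, be uniform on $[0,1]$. All these variables are independent. We write $\zeta_{a,j}(x)=u_{a,j}^Tx$.

Let $\chi$ be the $C^2$ function which vanishes on $(-\infty,0]$, has $\chi''(t)=6t(1-t)$ on $[0,1]$, and is affine on $[1,\infty)$. Then $0\le\chi'\le1$ and $\chi(1)=1/2$. Define

$$\eta_{a,j}(t)=\beta\sum_{l=1}^N\xi_{a,j,l}\ \chi\big(-N(t+1)-l+1\big).$$

The second derivatives of the summands are nonzero on disjoint intervals, so that

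$$\eta_{a,j}(t)=0\ \text{ for } t\ge-1,\qquad \eta_{a,j}\ge0,\qquad|\eta_{a,j}'|\le\frac1{2N},\qquad0\le\eta_{a,j}''\le\frac1N. \tag{A.3}$$

Finally, set

$$
\begin{aligned}
g_a(x)&=S_{m,1}\big(\zeta_{a,1}(x)-4,\ \zeta_{a,2}(x)-8,\ \dots,\ \zeta_{a,m}(x)-4m\big)+\sum_{j=1}^m\eta_{a,j}(\zeta_{a,j}(x)),\qquad 1\le a\le p,\\
g_0(x)&=3\sqrt{R^2+\|x\|^2}-6R,\\
f(x)&=S_{p+1,w}\big(g_0(x),g_1(x),\dots,g_p(x)\big)+\frac\mu2\|x\|^2 .
\end{aligned}
$$

Smoothed maxima of staggered hidden coordinates are classical in lower bounds [15, 22], and similar maxima are used against local oracles in [3]. Independent chains in orthogonal blocks appear in [25], and maxima of many functions in [4]. In those two papers the oracle returns one component at a time by definition. Here the terms $\eta_{a,j}$ have to enforce this. The function $g_0$ masks distant points, in the spirit of [8].

We call $g_1,\dots,g_p$ the *chains*. Chain $a$ is *active* at $x$ if $g_a(x)\ge\max_{0\le b\le p}g_b(x)-w$. By Lemma A.1(d) and continuity:

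> (P) If chain $a$ is not active at $x$, then replacing $g_a$ by a function which is no larger near $x$ leaves $f$ unchanged near $x$.

By Lemma A.1 and (A.3), each chain has $\|\nabla g_a\|\le2$ and $g_a(0)\le-3$. Hence

$$g_a(x)\le2\|x\|-3<g_0(x)-w\qquad\text{whenever }\|x\|>6R, \tag{A.4}$$

so no chain is active at such points.

**The spectrum.** Let $J$ be the Jacobian of $(g_0,\dots,g_p)$, whose rows have norm at most $3$. Let $P_0,\dots,P_p$ be the entries of $\nabla S_{p+1,w}$. Then

$$\nabla^2f=\mu I+H_1+H_2+H_3,$$

where the following three matrices are positive semidefinite.

- $H_1=J^T(\nabla^2S_{p+1,w})J$ has rank at most $p$ and norm at most $9e(2+\ln(p+1))/w\le3200N^8$.
- $H_2$ is the sum, with weights $P_a$, of the Hessians of the terms $S_{m,1}$ in the chains. Since the $u_{a,j}$ are orthonormal, $tr[H_2]\le e(2+\ln m)$.
- $H_3$ collects the Hessians of the terms $\eta_{a,j}$ and of $g_0$, with the same weights. Its norm is at most $\max\{1/N,3/R\}=1/N$.

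By Weyl's inequalities, $1/\mu=96pm^2$ and (A.1),

$$\lambda_{2p+1}[\nabla^2f]\le\mu+\frac{e(2+\ln m)}{p+1}+\frac1N\le\mu\big(1+96e\,m^2(2+\ln m)+96m\big)\le\kappa\mu .$$

The same bounds give $\lambda_1[\nabla^2f]\le10^6N^{10}\mu\le L$. Since $2p\le r$, every realization of $f$ belongs to $\mathcal F_n(r,\mu,\Lambda,L)$.

**The values.** Let $\bar x=-48m\sum_{a,j}u_{a,j}$, so that $\|\bar x\|\le R$ and $\frac\mu2\|\bar x\|^2=12m$. By (A.3), each chain has $g_a(\bar x)\le-48m-3+24m$. Also $g_0(\bar x)\le-R\le-24m-3$. Together with the values at the origin, this gives

$$f^*\le-12m,\qquad f(0)<0. \tag{A.5}$$

**The directions remain hidden.** We say that a point $x$ *completes* $(a,j)$ if chain $a$ is active at $x$ and $\zeta_{a,j}(x)\le-2$.

For $j\ge2$, let $f^{a,j}$ be obtained from $f$ by replacing the function $\zeta_{a,j}$ with the constant $-1$. Let $x_t^{a,j}$ be the points generated by the method on $f^{a,j}$. They are independent of $u_{a,j}$.

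Let $\mathcal B_1$ be the event that, for some $a$, some $j\ge2$ and some $t\le T+1$,

$$\|x_t^{a,j}\|\le6R\quad\text{and}\quad|\zeta_{a,j}(x_t^{a,j})|\ge1 .$$

For fixed $x$ we have $\mathbb E\,\zeta_{a,j}(x)^2\le\|x\|^2/n_0$. Markov's inequality and a union bound give $\Pr(\mathcal B_1)\le36R^2N^2/n_0=1/8$.

*Claim 1. Suppose that $\mathcal B_1$ does not occur. Let $j\ge2$ and $t\le T+1$. If none of $x_1,\dots,x_{t-1}$ completes $(a,j-1)$, then $\|x_t\|>6R$ or $|\zeta_{a,j}(x_t)|<1$.*

Consider a point $x$ which does not complete $(a,j-1)$, and which has $\|x\|>6R$ or $|\zeta_{a,j}(x)|<1$. We show that $f=f^{a,j}$ near $x$.

If $\|x\|>6R$, this follows from (P) and (A.4), which also holds for the modified chain. Suppose instead that $|\zeta_{a,j}(x)|<1$. Near $x$, the modification leaves $\eta_{a,j}$ equal to zero and lowers the $j$-th argument of $S_{m,1}$. There are two cases.

- If $\zeta_{a,j-1}(x)>-2$, then argument $j-1$ exceeds $2-4j$, while argument $j$ is below $1-4j$. By Lemma A.1(d), $g_a$ is unchanged near $x$.
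- If $\zeta_{a,j-1}(x)\le-2$, then chain $a$ is not active at $x$. The modification does not increase $g_a$ near $x$, so (P) applies.

We now use induction on $i\le t$, starting from $x_1=x_1^{a,j}$. If the two runs agree up to $x_i$, then $\|x_i\|>6R$ or $|\zeta_{a,j}(x_i)|<1$, because $\mathcal B_1$ does not occur. If moreover $i<t$, the oracle gives the same answer at $x_i$ in both runs, so they agree up to $x_{i+1}$. This proves Claim 1.

**The chains advance one at a time.** Put $\theta_{a,j}(x)=-N(\zeta_{a,j}(x)+1)$. The variable $\xi_{a,j,l}$ enters $f$ only through $g_a$, with coefficient $\beta\chi(\theta_{a,j}(x)-l+1)$. This coefficient vanishes near $x$ if $\theta_{a,j}(x)<l-1$, and is at least $\beta/2$ if $\theta_{a,j}(x)\ge l$.

Let $f^{a,j,l}$ be obtained from $f$ by setting $\xi_{a,j,l}=0$. Let $x_t^{a,j,l}$ be the points generated by the method on it, which are independent of $\xi_{a,j,l}$.

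Let $\mathcal B_2$ be the event that, for some $a,j,l$, some $t\le T$ and some chain $b\ne a$, the point $x=x_t^{a,j,l}$ satisfies

$$\theta_{a,j}(x)\ge l\quad\text{and}\quad|g_a(x)-g_b(x)|\le w .$$

Here $g_a$ and $g_b$ are the chains of the unmodified $f$. Condition on all the variables except $\xi_{a,j,l}$. The two conditions then confine $\xi_{a,j,l}$ to an interval of length at most $4w/\beta=8N^3w$. There are at most $N^4$ choices of the indices, so $\Pr(\mathcal B_2)\le8N^7w=1/8$.

*Claim 2. Suppose that $\mathcal B_2$ does not occur, and that $(a,j)$ is first completed by $x_{t'}$, with $t'\le T$. Then there is an index $t(a,j)\le t'$ such that, at $x_{t(a,j)}$, chain $a$ is the only active chain and $\zeta_{a,j}\le-1$.*

For $l=0,\dots,N$, let $t_l$ be the first index at which chain $a$ is active and $\theta_{a,j}\ge l$. Then

$$1\le t_0\le t_1\le\dots\le t_N=t'\le N.$$

Hence $t_{l-1}=t_l$ for some $l\ge1$. Call this common value $t(a,j)$.

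At each earlier point, either chain $a$ is not active or $\theta_{a,j}<l-1$. In both cases $f=f^{a,j,l}$ near that point, using (P) in the first case. The two runs therefore agree up to $x_{t(a,j)}$. At this point $\theta_{a,j}\ge l$, and $\mathcal B_2$ does not occur, so $|g_a-g_b|>w$ for every other chain $b$. Two active chains differ by at most $w$, and Claim 2 follows.

**Conclusion.** With probability at least $3/4$, neither $\mathcal B_1$ nor $\mathcal B_2$ occurs. On this event we show that the map $(a,j)\mapsto t(a,j)$, defined on the pairs completed by $x_1,\dots,x_T$, is injective.

Pairs from different chains have different images, by Claim 2. Now let $(a,j)$ be completed, with $j\ge2$. At $x_{t(a,j)}$ chain $a$ is active, so $\|x_{t(a,j)}\|\le6R$ by (A.4). Moreover $\zeta_{a,j}\le-1$ there. By Claim 1, $(a,j-1)$ was completed at an earlier index, and thus $t(a,j-1)<t(a,j)$.

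This proves injectivity. It also shows that the completed indices $j$ of each chain form an initial segment. Hence at most $T$ pairs are completed, and by (A.2) there is a chain $a$ for which $(a,m-1)$ is not completed.

By Claim 1, the output has $\|x_{T+1}\|>6R$ or $\zeta_{a,m}(x_{T+1})>-1$. In the first case $f(x_{T+1})\ge g_0(x_{T+1})-w>0$. In the second case

$$f(x_{T+1})\ge g_a(x_{T+1})-w>-4m-3>-6m.$$

In both cases (A.5) yields

$$f(x_{T+1})-f^*>-6m-f^*\ge-\tfrac12f^*>\tfrac12\big(f(0)-f^*\big). \qquad\square$$
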